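# Approximate Linear Programming for Undiscounted POMDPs: The Constant-Value Case is TOWER-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programs over interpolated beliefs are a standard tool for partially observable Markov decision processes (POMDPs), but their general guarantees require discounting. Without discounting, no algorithm can approximate the optimal average reward of every POMDP. The classical theory therefore assumes that this value does not depend on the initial belief. We determine the complexity of approximation under that assumption alone.

For every POMDP with $n$ states, a stationary version of the approximate linear program converges to the best average reward over all initial beliefs. A grid whose resolution is a tower of exponentials of height $2^{O(n)}$ suffices. No method is fundamentally faster: approximating a constant value is TOWER-complete, even with a single observation. The upper bound extends to cost constraints, up to an arbitrarily small violation, when every weighted combination of the objectives has a constant value. Finally, for arbitrary POMDPs, we let the state be revealed with a vanishing probability. The limiting value is computable, and approximating it is also TOWER-complete.

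## 1 Introduction

Many systems that act under partial observability are meant to run indefinitely. A radio must bound its long-run collision rate, and an assistive device must bound its average power draw. Such requirements concern averages over time, and a discount factor only approximates them.

Poupart et al. (2015) solve discounted constrained POMDPs by interpolating over a finite set of beliefs and optimizing occupancy frequencies. They note that a bound on the probability of failure calls for a discount factor of 1, which lies outside their analysis. This raises two questions. What does the linear program compute without discounting? How fine must the belief set be?

In general, the optimal average reward cannot be approximated at all (Madani, Hanks, and Condon 2003). Much of the theory therefore concerns POMDPs with a *constant value*, where the optimal average reward is the same for all initial beliefs (Platzman 1980; Yu and Bertsekas 2004; 2008). In that case, one can enumerate controllers and finite-horizon bounds until they nearly meet. To our knowledge, no bound was known on the running time of this or any other method.

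We settle the complexity of this case, with the following results.

- **Convergence.** For every POMDP, the stationary linear program converges to the best average reward over all initial beliefs. We give an explicit rate, which is a tower of exponentials of height $2^{O(n)}$ (Sections 3 and 4).
- **Constraints.** The same belief set handles any number of cost constraints up to a small violation, provided that every weighted combination of the objectives has a constant value (Section 5).
- **Optimality.** Deciding whether a constant value is at least $3/4$ or at most $1/2$ is TOWER-complete. Hence no algorithm solves this problem within a tower of exponentials of fixed height. This needs no complexity-theoretic hypothesis (Section 6).
- **Arbitrary POMDPs.** Suppose that the state is revealed with probability $\delta$ at each step. The limit of the value as $\delta\to0$ is computable for every POMDP and every initial belief, and approximating it is TOWER-complete (Section 7).

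## 2 Background

A POMDP has finite sets $S$, $A$ and $O$ of states, actions and observations, transition probabilities $\Pr(s'|s,a)$, a sensor $\Pr(o|s',a)$, and rewards $R(s,a)\in[0,1]$. We write

$$n=|S|,\qquad L=2^n,\qquad M_{ao}(s,s')=\Pr(s'|s,a)\Pr(o|s',a).$$

Let $p\in(0,1/2]$ be a lower bound on the nonzero entries of the matrices $M_{ao}$. In computational statements, all inputs are rationals written in binary.

Beliefs are row vectors, so $\Pr(o|b,a)=\|bM_{ao}\|_1$ and $b^{ao}=bM_{ao}/\Pr(o|b,a)$. We identify each state with its corner belief and put $\bar R(b,a)=\sum_s b(s)R(s,a)$. Policies may randomize and depend on the history. A *controller* is a deterministic finite state controller. Since it induces a finite Markov chain, its average reward converges.

Let $J_t(\pi,b)$ be the expected total reward of $\pi$ in $t$ steps from $b$, and let $V_t(b)=\max_\pi J_t(\pi,b)$. The function $V_t$ is convex, and

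$$|V_t(b)-V_t(b')|\le t\|b-b'\|_1/2. \tag{1}$$

The *value* of a belief is

$$v(b)=\sup_\pi\ \liminf_{t\to\infty} J_t(\pi,b)/t .$$

The POMDP has a *constant value* if $v(b)$ does not depend on $b$. We also define

$$g_t=\max_s V_t(s)/t,\qquad g=\lim_{t\to\infty}g_t=\inf_t g_t .$$

The limit exists because $tg_t$ is subadditive. Clearly $v(b)\le g$ for every $b$.

Finally, let $\mathrm{tow}(0,x)=x$, $\mathrm{tow}(k+1,x)=2^{\mathrm{tow}(k,x)}$ and $\mathrm{tow}(k)=\mathrm{tow}(k,1)$. A bound is *elementary* if it is a tower of fixed height in the input length. The class TOWER consists of the problems decidable in time $\mathrm{tow}(e)$ with $e$ elementary. Completeness refers to elementary-time reductions, and TOWER-hard problems have no elementary algorithm (Schmitz 2016).

## 3 Approximate Linear Programming

Let $\hat B$ be a finite set of beliefs that contains the corners. For $b\in\hat B$, we write each successor as a convex combination $b^{ao}=\sum_{b'\in\hat B}w(b',b^{ao})\,b'$. These weights define a transition function and an interpolation error:

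$$\widetilde{\Pr}(b'|b,a)=\sum_o\Pr(o|b,a)\,w(b',b^{ao}),\qquad h=\max_{b,a,o}\sum_{b'}w(b',b^{ao})\,\|b'-b^{ao}\|_1 .$$

We remove both the discount factor and the initial belief from the program of Poupart et al. (2015):

$$\begin{aligned}
\hat g=\max_{y\ge0}\quad&\sum_{b,a}y(b,a)\bar R(b,a)\\
\text{s.t.}\quad&\sum_{a'}y(b',a')=\sum_{b,a}y(b,a)\widetilde{\Pr}(b'|b,a)\quad\forall b'\in\hat B,\\
&\sum_{b,a}y(b,a)=1 .
\end{aligned}\tag{2}$$

The first inequality below is the usual interpolation bound (Hauskrecht 2000; Yu and Bertsekas 2004).

**Theorem 1.** *For every POMDP and every $t\ge1$, we have $g\le\hat g\le g_t+th/4$.*

*Proof.* Let $\hat V_t$ be the $t$-step value of the finite MDP with transitions $\widetilde{\Pr}$. Convexity and induction give $\hat V_t\ge V_t$ on $\hat B$. Take the normalized occupancy frequencies of an optimal $t$-step policy of this MDP, started at its best corner. As $t\to\infty$, every limit point is feasible in (2) and has objective value at least $g$.

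For the second inequality, the Bellman equation and (1) give

$$\bar R(b,a)+\sum_{b'}\widetilde{\Pr}(b'|b,a)V_k(b')\le V_{k+1}(b)+kh/2 .$$

Average this inequality under an optimal $y$, and let $\mu$ be the marginal of $y$ on $\hat B$. Stationarity yields $\hat g+E_\mu V_k\le E_\mu V_{k+1}+kh/2$. Summing over $k<t$ gives $t\hat g\le tg_t+t^2h/4$. □

Thus $\hat g\to g$ as $h\to0$. To choose $h$, we need a horizon at which $g_t$ is close to $g$.

## 4 Bounding the Horizon

Given $\epsilon\in(0,1)$, put $\eta=1/\lceil 2L/\epsilon\rceil$ and define

$$\tau_0=1,\qquad N_j=\left\lceil\frac{3(\tau_j+L+1)}{\eta^2\,p^{\,\tau_j+L}}\right\rceil,\qquad \tau_{j+1}=N_j^{N_j}/\eta,\qquad \tau=\tau(\epsilon)=\tau_L. \tag{3}$$

Let $x=2^{n+3}/(\epsilon p)$ and $u=\max(\tau_j,x)$. Then $N_j\le u^{3u}\le\mathrm{tow}(2,u)$, so $\tau_{j+1}\le\mathrm{tow}(4,u)$. Therefore

$$\tau(\epsilon)\le\mathrm{tow}\!\left(2^{n+2},\ \frac{2^{n+3}}{\epsilon p}\right). \tag{4}$$

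We will show that this horizon suffices. If a high reward can be earned from every support that may arise, then it can be earned repeatedly. Otherwise, a long optimal run rarely approaches the supports where this fails. In most short windows it then avoids them with certainty, so we can delete them and recurse.

All policies in this section are deterministic. A *support* is a nonempty set $U\subseteq S$. Its successors under $a$ are the nonempty sets of the form

$$U^{ao}=\{s': M_{ao}(s,s')>0\text{ for some }s\in U\}.$$

A *family* is a set of supports that contains all nonempty subsets of its members. A policy is *$\mathcal F$-safe from $U$ for $t$ steps* if $\mathcal F$ contains $U$ and every support that the policy can generate from $U$ within $t$ steps. Such a policy is also safe from every nonempty subset of $U$.

A family $\mathcal F$ is *closed* if each member has an action that is $\mathcal F$-safe for one step. Unions of closed families are closed, so every family $\mathcal G$ has a largest closed subfamily $\mathcal G^\circ$.

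**Lemma 1.** *If some policy is $\mathcal G$-safe from $U$ for $L-1$ steps, then $U\in\mathcal G^\circ$.*

*Proof.* Let $\mathcal G_k$ be the family of supports from which some policy is $\mathcal G$-safe for $k$ steps. These families decrease. Moreover, $\mathcal G_{k+1}$ consists of the members of $\mathcal G$ that have an action with all successors in $\mathcal G_k$. Once two consecutive families agree, the sequence is therefore constant and its value is closed. Since $|\mathcal G|\le L-1$, the family $\mathcal G_{L-1}$ is closed. □

For a closed family $\mathcal F$, define

$$m_t(\mathcal F)=\max\{J_t(\pi,s):\ \pi\text{ is }\mathcal F\text{-safe from }\{s\}\text{ for }t\text{ steps}\}.$$

After any history, the continuation of a safe policy is safe from the singleton of the true state. Hence $m_t$ is subadditive. In particular,

$$\frac{m_t}{t}\le\frac{m_T}{T}+\frac Tt\qquad(t\ge T), \tag{5}$$

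and the last term can be dropped when $T$ divides $t$.

Let $\beta(\mathcal F)$ be the best average reward of a controller with at most $L\tau|O|^\tau$ nodes, started in a state $s$ with $\{s\}\in\mathcal F$. For the empty family we set $m_t=\beta=0$.

**Lemma 2.** *For every closed family $\mathcal F$ and every $t\ge\tau$, we have $m_t(\mathcal F)/t\le\beta(\mathcal F)+\epsilon$.*

*Proof.* We show by induction on $j\le L$ that

$$|\mathcal F|\le j\ \text{ and }\ t\ge\tau_j\quad\Longrightarrow\quad m_t(\mathcal F)/t\le\beta(\mathcal F)+2j\eta. \tag{6}$$

The case $j=0$ is trivial, and the case $j=L$ gives the lemma. Assume (6) for $j$, and let $\mathcal F$ be nonempty with at most $j+1$ members. Write $m_t=m_t(\mathcal F)$, $H=\tau_j$, $H'=H+L$ and $N=N_j$.

The numbers $m_{N^i}/N^i$, for $0\le i\le N$, are nonincreasing and lie in $[0,1]$. So there are horizons $T$ and $T'=NT\le N^N$ with

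$$m_T/T-m_{T'}/T'\le1/N. \tag{7}$$

By (3) and (5), it suffices to prove

$$m_{T'}/T'\le\beta(\mathcal F)+(2j+1)\eta. \tag{8}$$

Call $U\in\mathcal F$ *good* if some policy $\pi_U$ is $\mathcal F$-safe from $U$ for $T$ steps and satisfies $J_T(\pi_U,s)\ge m_T-\eta T$ for all $s\in U$. The good supports form a family $\mathcal G$.

*Case 1: $\mathcal G=\mathcal F$.* Consider the controller that runs $\pi_U$ for $T$ steps, where $U$ is the current support, and then repeats with the new support. It stores only $U$ and the observations of the current block, so it has at most $LT|O|^T$ nodes. Every block starts in $\mathcal F$ and earns at least $m_T-\eta T$ in expectation. Thus $\beta(\mathcal F)\ge m_T/T-\eta\ge m_{T'}/T'-\eta$, which gives (8).

*Case 2: $\mathcal G\ne\mathcal F$.* Run a policy that attains $m_{T'}$. Let $s_t$ be the state at time $t$, and let $\pi_t$ be the continuation of the policy after the history observed so far. For $0\le t\le T'-T$, put

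$$\Delta_t=m_T-J_T(\pi_t,s_t)\ \ge 0 .$$

The expected rewards of all windows of length $T$ sum to at least $Tm_{T'}-T^2$. By (7),

$$\sum_{t=0}^{T'-T}E\Delta_t\le T'm_T-Tm_{T'}+T^2\le 2TT'/N. \tag{9}$$

Call a time $t\le T'-T-H'$ *bad* if $\pi_t$ is not $\mathcal G$-safe from $\{s_t\}$ for $H'$ steps. At a bad time, some sequence of $k\le H'$ observations leads from $\{s_t\}$ to a support $U\in\mathcal F\setminus\mathcal G$. The continuation after this sequence is $\mathcal F$-safe from $U$ for $T$ steps. Since $U$ is not good, that continuation earns less than $m_T-\eta T$ from some $s'\in U$.

Given the history and $s_t$, this observation sequence occurs and ends in $s'$ with probability at least $p^k$. Therefore

$$p^{H'}\eta T\,\Pr(t\text{ is bad})\le\sum_{k=0}^{H'}E\Delta_{t+k}.$$

Summing over $t$ and using (9) gives

$$\sum_t\Pr(t\text{ is bad})\le\frac{2(H'+1)T'}{p^{H'}\eta N}. \tag{10}$$

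If $t$ is not bad, Lemma 1 shows that $\pi_t$ is $\mathcal G^\circ$-safe from $\{s_t\}$ for $H$ steps. The next $H$ steps then earn at most $m_H(\mathcal G^\circ)$ in expectation. At a bad time they earn at most $H$.

On the other hand, the expected rewards of the windows of length $H$ that start at times $0,\dots,T'-T-H'$ sum to at least $H(m_{T'}-T-H')$. Combining these facts with (10) and (3),

$$\frac{m_{T'}}{T'}\le\frac{m_H(\mathcal G^\circ)}{H}+\frac{1+H'}{N}+\frac{2(H'+1)}{p^{H'}\eta N}\le\frac{m_H(\mathcal G^\circ)}{H}+\eta .$$

The closed family $\mathcal G^\circ$ has at most $j$ members, and $\beta(\mathcal G^\circ)\le\beta(\mathcal F)$. The induction hypothesis gives (8). □

**Theorem 2.** *For every POMDP and every $t\ge\tau(\epsilon)$, we have $g\le g_t\le g+\epsilon$. Some controller with at most $L\tau|O|^\tau$ nodes has average reward at least $g-\epsilon$ from some initial state. In particular, $g=\max_b v(b)$.*

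*Proof.* Apply Lemma 2 to the family of all supports. For this family $m_t=tg_t$ and $\beta\le\max_sv(s)\le g$. The last claim follows by letting $\epsilon\to0$. □

Alg. 1 combines the two theorems. Its interpolation step is that of Poupart et al. (2015).

**Algorithm 1** Stationary Approximate LP

1. **inputs:** POMDP, $\epsilon$
2. $k\leftarrow\lceil n\,\tau(\epsilon)/\epsilon\rceil$
3. $\hat B\leftarrow$ all beliefs whose entries are multiples of $1/k$
4. For each $b^{ao}$, choose interpolation weights that minimize $\sum_{b'}w(b',b^{ao})\|b'-b^{ao}\|_2^2$
5. **output:** the value $\hat g$ of LP (2)

**Theorem 3.** *Alg. 1 returns $\hat g\in[g,\,g+5\epsilon/4]$ in time $\mathrm{tow}(2^{O(\ell)})$, where $\ell$ is the input length. If the POMDP has a constant value, that value is $g$.*

*Proof.* Every belief is a convex combination of grid beliefs that differ from it by at most $1/k$ in each coordinate. The minimum in step 4 is thus at most $n/k^2$. The Cauchy–Schwarz inequality gives $h\le n/k\le\epsilon/\tau$. Now apply Theorems 1 and 2 with $t=\tau$. The running time follows from (4) and $|\hat B|\le(k+1)^n$. □

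## 5 Cost Constraints

Let $C_1,\dots,C_K$ be cost functions with values in $[0,1]$. A policy is *feasible* if, from the initial belief $b_0$, the upper limit of its expected average $k$th cost is at most $c_k$ for each $k$. We add the following constraints to (2):

$$\sum_{b,a}y(b,a)\bar C_k(b,a)\le c_k\qquad\forall k .$$

Since $\tau$ does not depend on the rewards, the belief set of Alg. 1 serves all objectives at once.

**Theorem 4.** *Suppose that for every probability vector $z$, the POMDP with reward $z_0R+\sum_kz_k(1-C_k)$ has a constant value.*

*(a) If a feasible policy exists, the constrained LP is feasible. Its value is at least the average reward of every feasible policy.*

*(b) If the constrained LP is feasible with value $\hat g$, then some mixture of controllers, started at $b_0$, has average reward at least $\hat g-2\epsilon$ and average costs at most $c_k+2\epsilon$.*

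*Proof.* Consider the vector reward $(R,1-C_1,\dots,1-C_K)$. Let $\hat P$ be the polytope of its expectations under the feasible solutions of (2). Let $g_z$ denote $g$ for the reward weighted by $z$. By Theorem 3,

$$g_z\le\max_{\hat x\in\hat P}z\cdot\hat x\le g_z+5\epsilon/4. \tag{11}$$

Let $x$ be a limit point of the expected average vector rewards of a feasible policy. Then $z\cdot x\le g_z$ for all $z$. By (11) and separation, some point of $\hat P$ dominates $x$. This proves (a).

For (b), let $P$ be the convex hull of the average vector rewards of controllers started at $b_0$. In every POMDP, the supremum of the average rewards of controllers from $b_0$ equals $v(b_0)$ (Chatterjee, Saona, and Ziliotto 2022). Our assumption thus gives $\sup_{x\in P}z\cdot x=g_z$.

Let $\hat x\in\hat P$ come from an optimal solution of the constrained LP. If no point of $P$ dominated $\hat x-2\epsilon\mathbf 1$, separation would give a probability vector $z$ with $g_z\le z\cdot\hat x-2\epsilon$. This contradicts (11). □

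If the LP remains feasible after each $c_k$ is lowered by $2\epsilon$, part (b) gives a mixture that meets the original bounds. We claim no bound on the size of these controllers, since the bound in Theorem 2 concerns a favorable initial state.

## 6 Lower Bounds

We now show that the tower is unavoidable. A *timer with lifetime $T$* is a POMDP with $g=0$ and a state $G$ such that $V_T(G)\ge0.9\,T$. A timer has constant value $0$, yet it appears profitable for $T$ steps.

**Lemma 3.** *For every $d\ge1$, the following timers can be constructed in time polynomial in $d$:*

*(a) a timer with $4d+2$ states, three observations and lifetime at least $\mathrm{tow}(2^d)$;*

*(b) a timer with $2d+2$ states, one observation and lifetime at least $\mathrm{tow}(d)$.*

*Proof.* By Theorem 2, to prove $g=0$ it suffices to show that every controller has average reward $0$ from every state.

(a) The states are $G$, an absorbing trap, and the *counter states* $(i,x,y)$. Here $i\in\{1,\dots,d\}$ is a secretly watched bit of a binary counter, $x\in\{0,1\}$ is its value, and $y$ is *hot* or *cold*. The observation tells only whether the state is $G$, the trap, or a counter state. The reward is 1 in $G$ and 0 elsewhere.

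From $G$, every action moves with probability $1/200$ to $(i,0,\text{hot})$, with $i$ uniform, and otherwise stays in $G$. In counter states the actions are as follows.

- The action *wait* turns hot into cold with probability $1/2$ and changes nothing else.
- The action $\mathit{inc}_k$, for $1\le k\le d$, sends every cold state to $G$. A hot state stays hot and its bit is updated. If $i<k$, the bit must be 1 and becomes 0. If $i=k$, it must be 0 and becomes 1. If $i>k$, it is unchanged. A failed requirement leads to the trap.

After the state leaves $G$, a controller plays a fixed sequence of actions for as long as it observes a counter state. Read its increments as operations on a $d$-bit counter that starts at zero.

If some increment is incorrect, then the first such increment fails the requirement of some bit. With positive probability this bit is watched and the state is still hot, so the trap is reached. If all increments are correct, there are finitely many of them. With positive probability the state stays hot through all of them, and it then never leaves the counter states. In both cases the state may never return to $G$. So no recurrent class contains $G$, and $g=0$.

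For the lifetime, put $m=2^d-1$, $k_0=8$ and $k_{j+1}=2^{k_j/2}$. Induction gives $k_j\ge4\,\mathrm{tow}(j+1)$. At counter value $j<m$, wait $k_j$ steps and then increment correctly.

An excursion from $G$ reaches the value $j\ge1$ with probability at most $2^{-k_{j-1}}=k_j^{-2}$. Its expected duration at values below $m$ is therefore at most

$$9+\sum_{j\ge1}(k_j+1)/k_j^2\le10 .$$

Take $T=k_m$. At most $T/200$ excursions start within $T$ steps in expectation, and each reaches the value $m$ with probability at most $T^{-2}$. The expected time outside $G$ is thus at most $T/20+1/200\le T/10$.

(b) The states are $G$, $F_1,\dots,F_d$ and $D_0,\dots,D_d$. Put $\ell_0=200d$. The actions are as follows, and all unmentioned transitions leave the state unchanged.

- The action *tick* moves $G$ to $D_0$ with probability $1/(100\ell_0)$, and each $F_j$ to $G$ with probability $1/2$.
- The action $r_j$, for $1\le j\le d$, moves $F_j$ to $D_j$. It moves $G$, and all $F_i$ and $D_i$ with $i<j$, to $F_j$.

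The reward is 1 for a tick in $G$ and 0 otherwise.

A controller plays an ultimately periodic word. If the period contains no tick, its average reward is 0. Otherwise, let $j$ be the largest index of an action $r_j$ in the period, with $j=0$ if there is none. States $F_i$ with $i>j$ are eventually left for good, and states $D_i$ with $i\ge j$ are absorbing. From every other state, $D_j$ is reached within two periods with positive probability. Hence $g=0$.

For the lifetime, define the words $w_0=\mathit{tick}^{\ell_0}$ and $w_j=(r_jw_{j-1})^{k_j}$, where $\ell_j$ is the number of ticks in $w_j$ and $k_j=\lfloor2^{\ell_{j-1}}/(100d)\rfloor$. Then $\ell_j=k_j\ell_{j-1}\ge2^{\ell_{j-1}}$.

Play $w_d$ from $G$. For $j<d$, each copy of $w_j$ is preceded by $r_{j+1}$, which empties $D_j$ and, if $j\geq 1$, also $F_j$. So at all times,

$$\Pr(D_0)\le0.01,\qquad \Pr(D_j)\le k_j2^{-\ell_{j-1}}\le0.01/d\quad(1\le j\le d).$$

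After $i$ consecutive ticks, the state lies in some $F_j$ with probability at most $2^{-i}$. This averages to at most $2/\ell_0\le0.01$ over a copy of $w_0$. The actions $r_j$ take up at most a fraction $d/\ell_0=0.005$ of the steps. The average reward over $T=|w_d|\ge\mathrm{tow}(d)$ steps therefore exceeds $0.9$. □

Part (a) shows that any horizon bound in Theorem 2 needs a tower of height $2^{\Omega(n)}$. To obtain a lower bound for all algorithms, we make the agent spell out a long computation while a timer runs.

An instance of the modified Post correspondence problem consists of pairs $(u_i,v_i)$, for $0\le i\le r$, of nonempty words over $\{1,2\}$. A solution is a sequence $w=i_1\cdots i_k$ with $u_0u_{i_1}\cdots u_{i_k}=v_0v_{i_1}\cdots v_{i_k}$. The next lemma follows the classical undecidability proofs for probabilistic automata (Paz 1971; Condon and Lipton 1989; Gimbert and Oualhadj 2010). We prove it because we need the bound on the length.

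**Lemma 4.** *From an instance of size $\ell$, one can construct in polynomial time a probabilistic automaton with an absorbing accepting state and the following properties. If there is no solution, every word is accepted with probability at most $1/2$. If there is a solution of length $k$, some word of length at most $2^{2^{\mathrm{poly}(k,\ell)}}$ is accepted with probability at least $0.9$.*

*Proof.* Let $\phi(w)$ and $\psi(w)$ be the two concatenations, read as integers in base 3. They are equal exactly when $w$ is a solution. The row vector

$$z(w)=(1,\phi,\psi,\phi^2,\psi^2,\phi\psi)$$

satisfies $z(wi)=z(w)B_i$ for nonnegative integer matrices $B_i$. Let $z_0$ be its value on the empty sequence. Choose nonnegative columns $f^+$ and $f^-$ with

$$z(w)f^+=1+4\phi\psi,\qquad z(w)f^-=2\phi^2+2\psi^2 .$$

The difference of these two numbers is $1-2(\phi-\psi)^2$. It equals 1 at solutions and is negative elsewhere.

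The automaton has a plus copy and a minus copy of six states, an idle state, and absorbing accepting and rejecting states. Its initial distribution $\zeta$ places $z_0/(2\|z_0\|_1)$ on each copy. Let $\Gamma$ bound the row sums of all matrices $B_i$ and $f^\pm z_0$.

- The letter $i$ acts on both copies by $B_i/\Gamma$. The letter *check* acts on them by $f^+z_0/\Gamma$ and $f^-z_0/\Gamma$, respectively. Any missing probability goes to the idle state, which these letters fix.
- The letter *decide* accepts from the first plus state and rejects from the first minus state. It restarts all other undecided states from $\zeta$.

Consider a round $w_1\,\mathit{check}\cdots w_j\,\mathit{check}\;w_{j+1}\,\mathit{decide}$ with $\lambda$ letters before *decide*. Given that no decision was made earl, it accepts and rejects with the respective probabilities

$$\frac{\Gamma^{-\lambda}}{2\|z_0\|_1}\prod_{i\le j}z(w_i)f^{\pm}.$$

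If there is no solution, every round rejects at least as often as it accepts.

If $w$ is a solution, use the round $(w\,\mathit{check})^{j}\,\mathit{decide}$ with $j=18\,z(w)f^-$. By Bernoulli's inequality, it accepts at least 19 times as often as it rejects. Its acceptance probability $\alpha$ is at least $2^{-2^{\mathrm{poly}(k,\ell)}}$. After $\lceil3/\alpha\rceil$ rounds, the automaton has accepted with probability at least $0.95(1-e^{-3})>0.9$. □

**Theorem 5.** *Suppose that a POMDP is promised to have a constant value that is either at least $3/4$ or at most $1/2$. Deciding which holds is TOWER-complete, even with a single observation. With three observations, the problem is complete for time $\mathrm{tow}(2^{\mathrm{poly}})$ under polynomial-time reductions.*

*Proof.* The upper bounds follow from Theorem 3. For hardness, take a machine that runs in time $\mathrm{tow}(e)$ on an input of length $\ell$, and make it loop forever instead of rejecting. The standard reduction (Sipser 2013) gives a correspondence instance of size $\mathrm{poly}(\ell)$. It has a solution exactly when the machine accepts, and in that case it has one of length polynomial in $\ell$ and the running time.

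Apply Lemma 4. In the accepting case, this gives a word of length at most $\mathrm{tow}(e+\ell+O(1))$. Choose a timer from Lemma 3 whose lifetime $T\ge16$ is at least this bound. Part (b) gives an elementary reduction. Part (a) gives a polynomial-time reduction when $e=2^{\mathrm{poly}(\ell)}$.

A state of the new POMDP consists of a timer state, an automaton state and a flag. Only the observation of the timer is visible.

- An ordinary action consists of a timer action and a letter. The two components move independently and the flag is unchanged. The reward is that of the timer if the flag is set, and 0 otherwise.
- The action *reset* has reward 0. It sets the flag if the automaton is in its accepting state and clears it otherwise. It then returns the timer to $G$ and the automaton to $\zeta$.

Since the timer has $g=0$, the expected reward collected before the second reset and within $t$ steps is $o(t)$. This holds uniformly over policies and initial beliefs.

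*The value is constant.* Given a policy for $b$, an agent at $b'$ can play it on internally simulated observations from $b$ until the first reset, and on real observations afterwards. From the second reset onward, the two processes have the same law. Hence $v(b')\ge v(b)$ for all $b$ and $b'$.

*The machine does not accept.* The observations are independent of the random choices of the automaton. After the second reset, the flag is therefore set with conditional probability at most $1/2$, given any history. The value is at most $1/2$.

*The machine accepts.* Repeatedly play a reset followed by $T$ steps of an optimal timer policy. During those steps, spell the accepted word, padded to length $T$. From the second period on, the flag is set with probability at least $0.9$, independently of the current run of the timer. The average reward is at least $0.81\,T/(T+1)>3/4$. □

Better belief selection cannot remove this obstacle. Suppose that some belief set and weights of elementary description length always gave $\hat g<g+1/4$. Enumerating these descriptions and taking the smallest $\hat g$ would solve the problem in elementary time, which is impossible. By the same argument, near-optimal deterministic controllers for constant-value POMDPs have no elementary size bound.

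## 7 Arbitrary POMDPs

Interpolation gives the agent a small amount of extra information. We now study a canonical form of extra information, without assuming a constant value.

In the *$\delta$-leaky* POMDP, each observation is independently replaced, with probability $\delta$, by the name of the new state. Let $v_\delta$ be its value. From a revealed state, the agent can sample an ordinary observation. So $v_\delta$ is nondecreasing in $\delta$, and we can define

$$v^+(b)=\lim_{\delta\downarrow0}v_\delta(b)\ \ge v(b).$$

The leaky sensor can simulate every sensor that is entrywise at least $1-\delta$ times the original one. Thus $v^+$ is the best value approachable through arbitrarily small changes of the sensor.

We use one computational result. A POMDP is *revealing* if every state that is entered is announced with positive probability. The value of a revealing POMDP can be approximated in exponential time (Asadi, Chatterjee, and Lurie 2026). This handles each fixed $\delta>0$, so what we need is a rate as $\delta\to0$.

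**Theorem 6.** *Put $q=p^L/2$ and $Q=(3nL/q)^n$. For every POMDP, every belief $b_0$, and every $\delta$ with*

$$0<\delta\le\frac{\epsilon}{\tau(\epsilon)+2LQ/q},$$

*we have $v^+(b_0)\le v_\delta(b_0)\le v^+(b_0)+3\epsilon$. Approximating $v^+(b_0)$ is TOWER-complete.*

*Proof.* Fix $0<\delta'\le\delta$ and write $W=v_{\delta'}$. We show that every policy in the $\delta$-leaky POMDP has average reward at most $W(b_0)+3\epsilon$. We include the policy's private randomness in its history. After any history, its response to ordinary observations is then a deterministic policy of the original POMDP. We call this the *leak-free continuation*.

*Step 1: partitioning the states.* For $X\subseteq S$, let $\mathcal F_X$ be the largest closed family of subsets of $X$. Call an action *$X$-safe at $s$* if it is $\mathcal F_X$-safe from $\{s\}$ for one step. Draw an edge from $s$ to $s'$ if such an action can move $s$ to $s'$.

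Start with the single cell $S$. Whenever the graph of a cell $X$ is not strongly connected, split $X$ into its strongly connected components, and then recompute their graphs. This process ends after at most $n-1$ splits.

We claim that the state changes its final cell at most $Q$ times in expectation. Let $Q_i$ bound the expected number of changes for the partition after $i$ splits, with $Q_0=0$. Suppose that $X$ is split next. Call time $t$ *irregular* if $s_t\in X$ and $a_t$ is not $X$-safe at $s_t$.

By Lemma 1, after an irregular time the leak-free continuation has a path that leaves $X$ within $L$ steps. That path has conditional probability at least $((1-\delta)p)^L\ge q$. So the expected number of irregular times is at most $LQ_i/q$. Between irregular times and entries into $X$, the state follows the acyclic order of the components. We can therefore take

$$Q_{i+1}=Q_i+n\,(LQ_i/q+Q_i+1).$$

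Then $Q_{i+1}+1\le(3nL/q)(Q_i+1)$, which proves the claim.

*Step 2: properties of $W$.* The agent can ignore a leak for one step, so

$$W(b)\ge\sum_o\Pr(o|b,a)\,W(b^{ao}). \tag{12}$$

Next, $W$ is the same at all states of a final cell $X$. From a known state, the agent can stay in $\mathcal F_X$ forever. With positive probability it follows any chosen path of the graph, with a leak at every step. If an attempt fails, it plays safely until the next leak and tries again. It thus reaches any chosen state of $X$, and knows that it has, with probability 1.

Finally, define

$$D(b)=\sum_sb(s)W(s)-W(b).$$

Suppose that some deterministic policy of the original POMDP surely keeps every state of $U$ in its own cell for $L$ steps. The proof of Lemma 1, restricted to actions that cause no change of cell, shows that some policy does so forever. The agent can follow that policy until the first leak and then play nearly optimally. This gives $W(b)\ge\sum_{s\in U}b(s)W(s)$, and hence

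$$D(b)\le b(S\setminus U). \tag{13}$$

*Step 3: the total gain from leaks.* Let $b_t$ be the belief at time $t$. Let $\chi_t$ be the probability of a change of cell in the next $L$ steps, so that $\sum_t\chi_t\le LQ$.

Apply (13) to the set $U$ of states from which the leak-free continuation surely causes no such change. From every other state, a change has probability at least $q$. Hence $ED(b_t)\le\chi_t/q$. Since $D$ vanishes at corners, (12) gives

$$EW(b_{t+1})\le EW(b_t)+\frac{\delta}{1-\delta}\,ED(b_{t+1})\le EW(b_t)+2\delta\chi_{t+1}/q .$$

We also have $EW(s_t)=EW(b_t)+ED(b_t)$ and $\chi_t\to0$. Therefore

$$\limsup_t EW(s_t)\le W(b_0)+2\delta LQ/q\le W(b_0)+\epsilon. \tag{14}$$

*Step 4: the rewards.* Suppose that the leak-free continuation surely keeps $s_t$ in its cell $X$ for $\tau+L$ steps. By Lemma 1, it is $\mathcal F_X$-safe from $\{s_t\}$ for $\tau$ steps. By Lemma 2 and Step 2, its expected reward in these steps is at most

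$$\tau(\beta(\mathcal F_X)+\epsilon)\le\tau(W(s_t)+\epsilon).$$

A leak occurs during these steps with probability at most $\delta\tau\le\epsilon$, and so adds at most $\epsilon\tau$.

In the remaining case, a change of cell occurs within $\tau+L$ steps with conditional probability at least $((1-\delta)p)^{\tau+L}$. By Step 1, the probability of this case tends to zero. Averaging over consecutive windows and using (14), the average reward is at most $W(b_0)+3\epsilon$. Letting $\delta'\to0$ proves the stated bound.

To approximate $v^+$, choose such a $\delta$ and apply the algorithm for revealing POMDPs. By (4), this lies in TOWER. For hardness, leaks change a $t$-step value by at most $\delta t^2$. Hence $v_\delta\le g_t+\delta t$ for every $t$, and so $v^+\le g$. Thus $v^+=v$ whenever the value is constant, and Theorem 5 applies. □

## 8 Related Work

Grid approximations of POMDPs go back to Lovejoy (1991), and Hauskrecht (2000) studied general interpolation bounds. Poupart et al. (2015) combined them with the linear program for constrained MDPs (Altman 1999). For average costs, Yu and Bertsekas (2004) proved that such discretizations bound the optimum. They also proved convergence when the optimal average cost is constant and the differential cost is continuous. Theorems 1 to 3 need no differential cost and give a rate.

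Rosenberg, Solan, and Vieille (2002) proved that POMDPs have a uniform value. Yu and Bertsekas (2008) proved that controllers are nearly optimal under a constant-value assumption, and Chatterjee, Saona, and Ziliotto (2022) removed that assumption. These results already imply that a constant value can be approximated by unbounded search. The explicit horizon and the matching lower bounds are, to our knowledge, new.

Elementary algorithms are known under structural assumptions. These include ergodicity without observations (Chatterjee et al. 2024), revealing sensors (Belly et al. 2025; Asadi, Chatterjee, and Lurie 2026), and posterior determinism for reachability (Fijalkow et al. 2026). Theorem 5 shows that a constant value alone does not suffice for such an algorithm.

Several of our tools are classical. Safety analysis over supports and the secret checking of one position are due to Reif (1984). The partition in Theorem 6 adapts end components (de Alfaro 1997). Lemma 4 uses the quadratic encoding of word equality and the race between rare events that originates with Freivalds (1981). Its combination with timers is what produces hard instances with a constant value.

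## 9 Conclusion

Without discounting, the stationary approximate linear program converges on every POMDP to the best average reward over all initial beliefs. A grid whose resolution is a tower of height $2^{O(n)}$ suffices, and approximating a constant value is TOWER-complete. For arbitrary POMDPs, the same complexity governs the value under vanishing leakage. These are worst-case results. It would be interesting to find checkable conditions that exclude long-lived timers, and to determine the exact height of the tower for POMDPs with a single observation.
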